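\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Y}{\mathscr Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Critical Noise Correlation in the Data-Rate Theorem\\ for Stabilization in Probability with a Bounded Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
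We study stabilization in probability of a controllable linear It\^o system whose modes are all unstable. It is observed in white noise through a scalar sensor of amplitude at most $M$, and the observation noise also enters the state additively. The remaining state noise is nondegenerate. The sensor may use the past of the state and of the observation, and it shares a random seed with the controller. For independent noises the threshold is given by the data-rate theorem: the capacity $M^2/2$ equals the trace of the drift matrix. We prove that, in every dimension, this formula remains exact up to a positive and finite critical strength of the correlation, and that beyond it a strictly smaller capacity suffices. For a scalar plant the critical correlation coefficient lies between $0.29$ and $0.5$ in absolute value. Moreover, the critical growth rate of a scalar plant is asymptotic to $f^2/\log f$ times the capacity, as the ratio $f$ of the two noise coefficients tends to infinity.
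\end{abstract}

\section{Introduction}

\subsection{Basic Notations}

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_1$ for the $\ell^1$ norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\sgn 0=1$. Discrete entropy, differential entropy and mutual information are denoted by $H$, $\HH$ and $I$. They are measured in nats, and their conditional versions are averaged over the condition. The letter $K$ stands for a finite constant whose value may change.

\subsection{Formulation of the Stabilization Problem Under Partial Observation}

Consider a state in $\R^n$ and a scalar observation,
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_t&=(AX_t+Bu_t)\,dt+G\,dW_t+F\,dV_t,\qquad X_0\in\R^n,\\
dY_t&=h_t\,dt+dV_t,\qquad Y_0=0.
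\end{aligned}\right.
\end{equation}
Here $W$ and $V$ are independent Brownian motions of dimensions $n$ and $1$, and $F\in\R^n$. The next assumption is in force throughout.

\begin{ass}\label{ass}
All eigenvalues of $A$ have positive real part, the pair $(A,B)$ is controllable, and $G$ is invertible.
\end{ass}

We use the weak formulation. Under a reference probability $\PP^0$, let $W$ and $Y$ be independent Brownian motions, and let $\omega_0$ be an independent uniform variable, called the seed. Put
\[
\mathscr F_t=\sigma(\omega_0,W_s,Y_s:s\le t),\qquad \Y_t=\sigma(\omega_0,Y_s:s\le t).
\]

\begin{defn}
A \emph{sensor of amplitude $M$} is an $(\mathscr F_t)$-progressive process $h$ with $|h_t|\le M$. A \emph{control} is a $(\Y_t)$-progressive process $u$ with locally integrable paths.
\end{defn}

Given a sensor, set $V_t=Y_t-\int_0^th_s\,ds$ and define the physical probability by
\[
\frac{d\PP}{d\PP^0}\Big|_{\mathscr F_t}=\exp\Big(\int_0^th_s\,dY_s-\frac12\int_0^th_s^2\,ds\Big).
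\]
Under $\PP$, the pair $(W,V)$ is a Brownian motion independent of the seed, and \eqref{sys} defines $X$. The symbol $\E$ always refers to $\PP$. As $G$ is invertible, a sensor is simply a bounded causal functional of $X$, $Y$ and the seed.

\begin{defn}
The amplitude $M$ is \emph{stabilizing} if there are a sensor of amplitude $M$ and a control such that $\lim_{R\to\infty}\sup_{t\ge0}\PP(|X_t|>R)=0$.
\end{defn}

\begin{pro}\label{prob}
Find the infimum $M_c$ of the stabilizing amplitudes.
\end{pro}

Substituting $dV=dY-h\,dt$ shows that $X-\xi$ is $(\Y_t)$-adapted, where
\begin{equation}\label{xi}
d\xi_t=(A\xi_t-Fh_t)\,dt+G\,dW_t,\qquad \xi_0=0 .
\end{equation}
So when $F\neq0$ the sensor has two effects. It sends information, and it exerts the force $-Fh$ on the part of the state that the controller does not know.

\begin{lem}\label{track}
The amplitude $M$ is stabilizing if and only if there are a sensor of amplitude $M$, a period $T>0$ and $\Y_{kT}$-measurable estimates $\hat\xi_k$ such that $(\xi_{kT}-\hat\xi_k)_{k\ge0}$ is tight.
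\end{lem}

\begin{proof}
For necessity take $\hat\xi_k=\xi_{kT}-X_{kT}$. Conversely, $\hat X_k=X_{kT}-\xi_{kT}+\hat\xi_k$ is $\Y_{kT}$-measurable. On $[kT,(k+1)T)$ use a control, linear in $\hat X_k$, that steers $\hat X_k$ to zero in the noise-free system. Then $X_{(k+1)T}$ is the sum of $e^{AT}(\xi_{kT}-\hat\xi_k)$ and a Gaussian vector of fixed law. Hence $(X_{kT})$, $(\hat X_k)$ and $(X_t)$ are tight.
\end{proof}

In particular $M_c=M_c(A,F,G)$ does not depend on $B$ or $X_0$. It is unchanged by linear changes of the state coordinates.

We shall use two classical results. They allow further independent initial variables to be adjoined to $\mathscr F_0$. For a process $\gamma$ write $\hat\gamma_t=\E[\gamma_t|\Y_t]$. The first is the filtering equation of Fujisaki, Kallianpur and Kunita (1972). The innovation $\nu=Y-\int\hat h\,dt$ is a $(\Y_t)$-Brownian motion, and if $d\gamma=\alpha\,dt+\langle\beta,dW\rangle$ with square-integrable data, then
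\begin{equation}\label{fkk}
d\hat\gamma_t=\hat\alpha_t\,dt+\operatorname{Cov}(\gamma_t,h_t|\Y_t)\,d\nu_t .
\end{equation}
In particular, if $\gamma$ is $\mathscr F_s$-measurable and $|\gamma|\le1$, then
\begin{equation}\label{slow}
\big\|\E[\gamma|\Y_t]-\E[\gamma|\Y_s]\big\|_2\le M\sqrt{t-s},\qquad t\ge s.
\end{equation}
The second is the formula of Duncan (1970) and Kadota, Zakai and Ziv (1971). If no seed is used, and $R$ consists of initial variables and possibly the path $W$, then
\begin{equation}\label{kzz}
I(R;Y_{[0,T]})=\frac12\,\E\int_0^T\big(\E[h_t|R,\Y_t]-\hat h_t\big)^2dt .
\end{equation}

\subsection{Related Development and Contributions of this Paper}

Our starting point is the model of Tang and Meng (2016). Building on Tang (1998), they derive maximum principles for partially observed mean-field systems. In their model the observation drift is bounded and may be random, and the observation noise enters the state. In their linear application the observation drift is deterministic, so it says nothing about the hidden noise. We ask what a bounded and informative sensor can achieve when its noise enters an unstable plant. We keep these two features of the model and omit the mean-field and multiplicative terms.

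For $F=0$ this question belongs to the theory of data-rate theorems; see Nair and Evans (2004), Tatikonda and Mitter (2004), Sahai and Mitter (2006) and Y\"uksel (2012). The observation is a channel of capacity $M^2/2$, and the plant creates uncertainty at rate $\tr A$. The threshold is
\begin{equation}\label{drt}
M_c^2=2\tr A .
\end{equation}
We claim no novelty for this case. Braslavsky, Middleton and Freudenberg (2007) obtained the corresponding threshold for linear feedback under an average power constraint. Li et al.\ (2026a, 2026b) study the information that a sensor must supply to control an unstable plant. Srinivasan, Gupta and Honnappa (2026) show that the Mitter--Newton variational description of filtering fails when signal and observation share a noise. We know of no earlier study of Problem \ref{prob} for $F\ne0$.

A linear calculation suggests that every $F\neq0$ should lower the threshold, and under an average power constraint this is so for a scalar plant (Remark \ref{avg}). For a bounded sensor we find a phase transition. Put
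\[
\Sigma=\int_0^\infty e^{-As}GG^\top e^{-A^\top s}\,ds .
\]
Under Assumption \ref{ass}, our contributions are the following.

First, weak correlation has no effect on the threshold. Formula \eqref{drt} holds exactly whenever
\begin{equation}\label{weak}
|G^{-1}F|\,|G^{-1}AF|<\tfrac{3}{32}\tr A
\end{equation}
(Theorem \ref{rigid} and Corollary \ref{spare}).

Second, the data-rate bound fails, that is $M_c^2<2\tr A$, whenever
\begin{equation}\label{strong}
\langle\Sigma^{-1}F,F\rangle>\tfrac2\pi\tr A
\end{equation}
(Theorem \ref{beat}). It follows that every ray of vectors $F$ contains exactly one transition point (Theorem \ref{phase}). For $n=1$ and $f=|F/G|$, the two conditions read $f^2<3/32$ and $f^2>1/\pi$.

Third, suppose that $(A,F)$ is controllable and replace $G$ by $\eps G$. Then $M_c$ has exact order $\eps\sqrt{\log(1/\eps)}$ as $\eps\to0$, and for $n=1$ we find the constant (Theorem \ref{small}).

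The controller never learns more than $M^2/2$ nats per unit time about $W$. The force in \eqref{xi} reduces the amount that it needs to learn. The idea of moving a state to make it easier to estimate goes back to Witsenhausen (1968). We also use the entropy balance of a filter (Mayer-Wolf and Zakai (1984)), dithered quantization (Zamir and Feder (1992)), random tree codes (Hellman (1975), Sahai and Mitter (2006)) and bisection with feedback (Horstein (1963)). The main new steps are the Laplace smoothing in Section 2 and the entropy gain in Section 3.2.

We do not determine the exact transition point. Our stabilization results concern tightness, not moments; see Remark \ref{mom}.

Section 2 proves the necessary conditions. Section 3 constructs stabilizing sensors and treats small hidden noise. Section 4 applies these results to locate the critical correlation.

\section{The Data-Rate Bound Under Weak Correlation}

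The main result of this section is the following.

\begin{thm}\label{rigid}
Let Assumption \ref{ass} hold. Then $M_c^2\ge 2\tr A/(1+|G^{-1}F|^2)$. If \eqref{weak} holds, then $M_c^2\ge2\tr A$.
\end{thm}

Change coordinates so that $G$ is the identity. Let $N$ be a real random variable with finite moments, and let $Z$ be standard normal in $\R^n$. Take them independent of each other and of the system. For $\eta>0$ put
\[
\theta_t=\xi_t+NF+\sqrt\eta\,Z .
\]
Let $\rho_t$ be the conditional density of $\theta_t$ given $\Y_t$, and let $\psi_t=\nabla\log\rho_t(\theta_t)$. A bar denotes conditional expectation given $(\theta_t,\Y_t)$. We often omit $t$. Differentiating the Gaussian kernel gives $\bar Z=-\sqrt\eta\,\psi$, so $\psi$ is square integrable. We need two lemmas.

\begin{lem}\label{balance}
Define
\[
\mathcal R_t=\tr A+\E\Big[\tfrac12|\psi|^2-\eta\langle A\psi,\psi\rangle+\bar N\langle AF,\psi\rangle+\bar h\langle F,\psi\rangle-\tfrac12\bar h^2\Big].
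\]
If $(X_t)$ is tight, then $\limsup_{T\to\infty}T^{-1}\int_0^T\mathcal R_t\,dt\le0$.
\end{lem}

\begin{proof}
Put $b=A\xi-Fh$ and $\vartheta=\xi+NF$, and let $g_\eta$ be the density of $\sqrt\eta Z$. Then $\rho_t(y)=\E[g_\eta(y-\vartheta_t)|\Y_t]$. Viewing $\bar b$ and $\bar h$ as functions of $y$, we get from \eqref{fkk}
\[
d\rho=\big(\tfrac12\Delta\rho-\operatorname{div}(\rho\bar b)\big)dt+\rho(\bar h-\hat h)\,d\nu .
\]
Apply It\^o's formula to $\rho\log\rho$ at fixed $y$. Since $\rho$ is positive and bounded, the stochastic integral has a bounded integrand. Jensen's inequality gives
\[
|\log\rho_t(y)|\le K\big(1+|y|^2+\E[|\vartheta_t|^2|\Y_t]\big).
\]
Each of $\rho\bar b$, $\operatorname{div}(\rho\bar b)$, $\nabla\rho$ and $\Delta\rho$ is bounded in norm by
\[
K\,\E\big[(1+|b|)(1+|y-\vartheta|^2)g_\eta(y-\vartheta)\,\big|\,\Y_t\big].
\]
All moments of $b$ and $\vartheta$ are locally bounded in time. We may therefore take expectations, integrate in $y$ and integrate by parts. The result is
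\[
\HH(\theta_T|\Y_T)-\HH(\theta_0)=\int_0^T\E\Big[\tfrac12|\psi|^2-\langle b,\psi\rangle-\tfrac12(\bar h-\hat h)^2\Big]dt .
\]
Now $b=A\theta-NAF-\sqrt\eta AZ-Fh$. Also $\E\langle A\theta,\psi\rangle=-\tr A$ and $\E(\bar h-\hat h)^2\le\E\bar h^2$. Hence the right side is at least $\int_0^T\mathcal R_t\,dt$.

It remains to bound the left side. Let $g$ be the density proportional to $(1+|y|)^{-n-1}$. Compare $\rho_T$ with the $\Y_T$-measurable density $\frac12g(y)+\frac12g(y+X_T-\xi_T)$. For every $R$ this gives
\begin{align*}
\HH(\theta_T|\Y_T)&\le K+(n+1)\,\E\log\big(1+|X_T|\wedge|\xi_T|\big)\\
&\le K+(n+1)\log(1+R)+K(1+T)\,\PP(|X_T|>R)^{1/2},
\end{align*}
where we used $\E|\xi_T|^2\le Ke^{KT}$. Divide by $T$, let $T\to\infty$, and then let $R\to\infty$.
\end{proof}

The next lemma is where the amplitude constraint matters. It bounds the entropy removed by the force \emph{linearly} in the unused signal power $M^2-\bar h^2$.

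\begin{lem}\label{laplace}
If $N$ has the density $k(s)=e^{-|s|/\ell}/(2\ell)$, then
\[
\E[\bar h\langle F,\psi\rangle]\ge-\frac{1}{\ell M}\,\E[M^2-\bar h^2],
\qquad
\|\bar N\|_2\le\frac83\,\ell^2\,\|\langle F,\psi\rangle\|_2 .
\]
\end{lem}

\begin{proof}
Let $\rho^0$ be the conditional density of $\xi+\sqrt\eta Z$, so that $\rho(y)=\int\rho^0(y-sF)k(s)\,ds$. The operator $\partial=\langle F,\nabla\rangle$ acts on such an integral by differentiating the kernel $k$. Thus $\langle F,\psi\rangle$ is the conditional expectation of $-\sgn(N)/\ell$, and $|\partial\rho|\le\rho/\ell$. Since $h$ is independent of $N$,
\[
\E[\bar h\langle F,\psi\rangle]=\ell^{-1}\E[(h-\bar h)\sgn N]\ge-\ell^{-1}\E|h-\bar h| .
\]
For $h,c\in[-M,M]$, convexity in $h$ gives $|h-c|\le M-ch/M$. Taking $c=\bar h$ proves the first inequality.

For the second, put $m(y)=\int\rho^0(y-sF)\,sk(s)\,ds$, so that $\bar N=m(\theta)/\rho(\theta)$. The function $sk(s)$ is $C^1$ and satisfies $sk-\ell^2(sk)''=-2\ell^2k'$. Hence
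\[
m-\ell^2\partial^2m=-2\ell^2\partial\rho .
\]
The ratios $m/\rho$, $\partial m/\rho$ and $\partial^2m/\rho$ are conditional expectations of functions of $N$ of linear growth, so they belong to $L^2(\rho)$. We may multiply by $m/\rho$ and integrate by parts:
\[
\int\frac1\rho\Big(m^2+\ell^2(\partial m)^2-\ell^2\,m\,\partial m\,\frac{\partial\rho}{\rho}\Big)dy=-2\ell^2\int\frac{m\,\partial\rho}{\rho}\,dy .
\]
Because $|\partial\rho|\le\rho/\ell$, the bracket is at least $\frac34m^2$. Take expectations and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Let $M$ be stabilizing. Taking $N=0$ and completing the square gives, for small $\eta$,
\[
\mathcal R_t\ge\tr A-\frac{M^2}{2}\Big(1+\frac{|F|^2}{1-2\eta|A|}\Big).
\]
Lemma \ref{balance} and the limit $\eta\to0$ yield the first assertion.

Now assume \eqref{weak} and $M_c^2<2\tr A$. Every amplitude above $M_c$ is stabilizing, so there is a stabilizing $M$ with
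\[
\tfrac{64}{3}|F|\,|AF|<M^2<2\tr A .
\]
Lemma \ref{laplace} with $\ell=2/M$ gives
\[
\mathcal R_t\ge\tr A-\frac{M^2}2+\Big(\frac12-\frac{32\,|F|\,|AF|}{3M^2}-\eta|A|\Big)\E|\psi|^2 .
\]
For small $\eta$ the bracket is positive. This contradicts Lemma \ref{balance}.
\end{proof}

\section{Stabilization Under Strong Correlation}

\subsection{A Sufficient Condition on a Finite Horizon}

An \emph{experiment} of amplitude $M$ consists of numbers $T,L>0$, a finite set $\mathcal J$, and a causal functional $h$ of $(x,J,W,Y)$ on $[0,T]$ with $|h|\le M$. Here $x$ is uniform on the cube $Q=[-L/2,L/2)^n$, and the message $J$ is uniform on $\mathcal J$. These are independent initial variables, and no seed is used. Let $U$ be a further independent variable, uniform on $Q$, and put
\begin{equation}\label{zeta}
\zeta=e^{AT}x+\int_0^Te^{A(T-s)}(G\,dW_s-Fh_s\,ds).
\end{equation}
Within an experiment, $Y$ denotes the observation path on $[0,T]$.

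\begin{thm}\label{code}
Let Assumption \ref{ass} hold. If an experiment of amplitude $M$ satisfies
\begin{equation}\label{crit}
\HH(\zeta+U|J,Y)-n\log L<I(J;Y),
\end{equation}
then $M$ is stabilizing.
\end{thm}

\begin{proof}
Let $\lambda(j,y)$ be the density of the law of $Y$ given $J=j$ with respect to the law of $Y$. Its average over $j$ equals $1$, so $\lambda\le|\mathcal J|$. Put
\[
q(z|j,y)=\PP(\zeta-z\in Q\,|\,J=j,\,Y=y).
\]
Then $L^{-n}q$ is the conditional density of $\zeta\pm U$, and $\sum_{i\in\Z^n}q(Li-D|j,y)=1$ for every $D\in\R^n$.

\emph{The sensor.} From the seed generate independent dithers $D_{-1},D_0,\dots$, uniform on $Q$. Generate also independent labels $\Xi(\mathbf i)$, uniform on $\mathcal J$, one for each finite word $\mathbf i$ over $\Z^n$. Set $x_0=D_{-1}$. During the $k$th period run the experiment with initial variables $x_k$ and $J_k=\Xi(i_0,\dots,i_{k-1})$. Denote the increments of $W$ and $Y$ in this period by $W^k$ and $Y^k$, and the resulting vector \eqref{zeta} by $\zeta_k$. Define $i_k\in\Z^n$, $x_{k+1}\in Q$ and $z_k$ by
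\[
\zeta_k+D_k=Li_k+x_{k+1},\qquad z_k=Li_k-D_k=\zeta_k-x_{k+1}.
\]
By induction,
\begin{equation}\label{rec}
\xi_{mT}=x_m-e^{AmT}x_0+\sum_{k<m}e^{A(m-1-k)T}z_k .
\end{equation}
Each period uses a fresh dither and a fresh label. Hence the vectors $(x_k,J_k,W^k,Y^k)$ are independent copies of the experiment. The scores
\[
S_k=\log\lambda(J_k,Y^k)+\log q(z_k|J_k,Y^k)
\]
form a stationary $1$-dependent sequence. By \eqref{crit} their mean is a positive number $2\gamma$.

\emph{The estimate.} At time $mT$, for each word $(i'_0,\dots,i'_{m-1})$, the controller computes the corresponding $J'_k$, $z'_k$ and $S'_k$. It selects a word that maximizes $\sum_{k<m}S'_k$. One exists, because the exponentials of these sums add up to at most $|\mathcal J|^m$. It then forms $\hat\xi_m$ from \eqref{rec}, with $z'_k$ in place of $z_k$ and with $x_m$ omitted.

For $m\ge d$, let $E_d$ be the event that $\sum_{k=m-l}^{m-1}S_k\ge\gamma l$ whenever $d\le l\le m$. The strong law for the reversed sequence gives $\PP(E_d)\to1$ as $d\to\infty$, uniformly in $m$.

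Condition on $W$, $Y$, the dithers and the labels of the true words. The other labels remain independent and uniform. Sum $\exp\sum_{k=m-l}^{m-1}S'_k$ over the words whose first wrong letter has index $m-l$. Averaging over the labels, beginning with the last, shows that this sum has conditional mean at most $|\mathcal J|$. By Markov's inequality, the probability that $E_d$ occurs and that the selected word has a wrong letter of index at most $m-d$ is at most $|\mathcal J|\sum_{l\ge d}e^{-\gamma l}$.

On the rest of $E_d$, the last $d$ scores of the selected word have a nonnegative sum. Each of its last $d$ letters therefore satisfies $q(z'_k|J'_k,Y^k)\ge|\mathcal J|^{-d}$. This bounds $|z'_k|$ by a finite function of $Y^k$ and $d$. By \eqref{rec}, the error $|\xi_{mT}-\hat\xi_m|$ is then bounded by a finite random variable whose law does not depend on $m$. Since $d$ is arbitrary, the errors are tight, and Lemma \ref{track} applies.
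\end{proof}

\begin{cor}\label{spare}
Let Assumption \ref{ass} hold and let $0<M'\le M$. Let $w$ be a causal functional of $(x,W)$ with $|w|\le M-M'$, and let $\zeta^w$ be given by \eqref{zeta} with $h=w$. If
\[
\HH(\zeta^w+U)-n\log L<\tfrac12M'^2T,
\]
then $M$ is stabilizing. In particular, $M_c^2\le2\tr A$ for every $F$.
\end{cor}

\begin{proof}
Divide $[0,T]$ into slots of length $\mu$. Let $J$ consist of one fair sign for each slot, let $\chi_t$ be the current sign, and take $h=w+M'\chi$. Then $\zeta-\zeta^w$ is a function of $J$, so $\HH(\zeta+U|J,Y)\le\HH(\zeta^w+U)$. Since $w$ is independent of $J$, inequality \eqref{slow} gives
\[
\E\big[(\E[h_t|J,\Y_t]-\hat h_t)\chi_t\big]=M'-\E[\hat h_t\hat\chi_t]\ge M'-M^2\sqrt\mu .
\]
By \eqref{kzz} and the Cauchy--Schwarz inequality, \eqref{crit} holds for small $\mu$.

For $w=0$, the vector $e^{-AT}(\zeta^w+U)$ has a second moment bounded in $T$. Hence $\HH(\zeta^w+U)\le T\tr A+K$, and large $T$ gives the last assertion.
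\end{proof}

\subsection{Failure of the Data-Rate Bound}

\begin{thm}\label{beat}
Let Assumption \ref{ass} and \eqref{strong} hold. Then $M_c^2<2\tr A$.
\end{thm}

The sensor will report on which side of a threshold the state lies. The resulting force pushes the two sides into each other, which removes entropy. On the other hand, a report made near the threshold is partly wasted, since later noise may carry the state across. Both effects are proportional to the density at the threshold, and \eqref{strong} says that the first is larger. Bisection makes this density large enough to pay for the quantization in Theorem \ref{code}.

Define, for $p,q\ge0$,
\[
\Psi(p,q)=(p+q)\log(p+q)-p\log p-q\log q .
\]
This function is concave, increasing in each variable and homogeneous of degree one, and $\Psi(p,q)\le2\sqrt{pq}$. If $\beta$ is a random sign and $R$ has densities $p$ and $q$ on the events $\{\beta=1\}$ and $\{\beta=-1\}$, then $H(\beta|R)=\int\Psi(p,q)$. With $\mathsf B$ a standard Brownian motion, put
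\[
\Gamma(d,\alpha)=\E\int_\R\Psi\big(e^{\mathsf B_\alpha-\alpha/2}\Phi(d+z),\;e^{-\mathsf B_\alpha-\alpha/2}\Phi(d-z)\big)\,dz .
\]

\begin{lem}\label{gamma}
For $b>1/\sqrt\pi$ there is $\gamma>0$ such that $\Gamma(d,\alpha)-\Gamma(0,0)\ge\gamma\alpha$ for all small $\alpha>0$ and all $d\ge b\alpha$.
\end{lem}

\begin{proof}
As $\Gamma$ increases in $d$, we may take $d=b\alpha$. Let $p,q$ be the two arguments of $\Psi$. By It\^o's formula, the derivative of $\Gamma(b\alpha,\alpha)$ is
\[
\E\int\Big(b\,e^{\mathsf B_\alpha-\alpha/2}\varphi(b\alpha+z)\log\frac{p+q}{p}+b\,e^{-\mathsf B_\alpha-\alpha/2}\varphi(b\alpha-z)\log\frac{p+q}{q}-\frac{2pq}{p+q}\Big)dz .
\]
The first two terms are nonnegative, and $pq/(p+q)\le e^{|\mathsf B_\alpha|}\Phi(b\alpha-|z|)$. By Fatou's lemma and dominated convergence, the lower limit as $\alpha\to0$ is at least
\[
-2b\int\varphi\log\Phi\,dz-2\int\Phi(z)\Phi(-z)\,dz=2b-\frac2{\sqrt\pi}>0 .\qedhere
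\]
\end{proof}

Assume \eqref{strong}. Let $M_0=\sqrt{2\tr A}$ and consider amplitudes $M\in[M_0/2,M_0]$. Put $v=\Sigma^{-1}F$ and
\[
g(s)=\langle v,e^{-As}F\rangle,\qquad N(s)=\int_s^\infty\langle v,e^{-Ar}G\,dW_r\rangle,\qquad\sigma(s)=\|N(s)\|_2 .
\]
Choose state coordinates in which this linear form $\langle v,\cdot\rangle$ is the first coordinate. Condition \eqref{strong} says that $g(0)>M_0\sigma(0)/\sqrt\pi$. Fix $b>1/\sqrt\pi$ and $\tau>0$ such that $g\ge bM_0\sigma(0)$ on $[0,\tau]$. For an integer $m$ and $0\le k<m$, put
\[
\delta=\frac\tau m,\qquad\alpha=\frac{M^2\delta}2,\qquad\sigma_k=\sigma(k\delta),\qquad d_k=\frac M2\int_{k\delta}^{(k+1)\delta}g(s)\,ds .
\]
Since $\sigma$ decreases, $d_k\ge b\alpha\sigma_k$.

We first study a discrete bisection. Let $Z_0,Z_1,\dots$ be independent standard normal variables, independent of $(x,W)$. Start from $\theta_0=x^1+N(0)$ and $c_0=0$, and set
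\begin{equation}\label{bis}
\begin{aligned}
\beta_k&=\sgn\big(\theta_k-N(k\delta)-c_k\big),&\quad O_k&=\alpha\beta_k+\sqrt\alpha\,Z_k,\\
\theta_{k+1}&=\theta_k-d_k\beta_k,& c_{k+1}&=c_k+2^{-k-2}L\sgn O_k .
\end{aligned}
\end{equation}
Write $O^k=(O_0,\dots,O_{k-1})$ and $O=O^m$. The sign $\beta_k$ depends only on $x^1$, $O^k$ and the path of $W$ up to time $k\delta$.

We also need an elementary bound. If $R$ is real, independent of the coordinate $x^i$, and satisfies $\PP(|R|\ge s)\le Ce^{-s}$ for all $s\ge0$, then
\begin{equation}\label{edge}
\HH(x^i+R)\le\log L+8\sqrt C/L .
\end{equation}
Indeed, write the density of $x^i+R$ as $\rho/L$. Then $-\rho\log\rho\le\sqrt{\rho\wedge(1-\rho)}$, and $\rho\wedge(1-\rho)\le Ce^{-s}$ at distance $s$ from $\{\pm L/2\}$.

\begin{lem}\label{gain}
For every $K_1>0$ there are $m$ and $L$ such that, for all $M\in[M_0/2,M_0]$,
\[
\HH(\theta_m|O)+I(x,W;O)\le\log L-K_1/L .
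\]
\end{lem}

\begin{proof}
Given $(\beta_k,O^k)$, the variable $O_k$ is independent of $\theta_k$, and $\theta_{k+1}$ is a translate of $\theta_k$. Thus $\HH(\theta_k|\beta_k,O^k)=\HH(\theta_{k+1}|\beta_k,O^{k+1})$. By the chain rule,
\[
\HH(\theta_k|O^k)-\HH(\theta_{k+1}|O^{k+1})=I(\beta_k;O_k|O^k)+\Lambda_k,
\]
where $\Lambda_k=H(\beta_k|\theta_{k+1},O^{k+1})-H(\beta_k|\theta_k,O^k)$. Since $\beta_k$ is a function of $(x,W,O^k)$, the information terms add up to $I(x,W;O)$. Summing and applying \eqref{edge} to $\theta_0$, we get
\begin{equation}\label{tele}
\HH(\theta_m|O)+I(x,W;O)\le\log L+K/L-\sum_{k<m}\Lambda_k ,
\end{equation}
with $K$ independent of $m$, $L$ and $M$.

Fix $m$. We claim that, as $L\to\infty$ and uniformly in $M$,
\begin{equation}\label{loc}
L\Lambda_k\longrightarrow\big(2\Phi(\sqrt\alpha)\big)^k\,\sigma_k\,\big(\Gamma(d_k/\sigma_k,\alpha)-\Gamma(0,0)\big).
\end{equation}
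Put $l=2^{-m-2}L$. The event
\[
\Omega_L=\Big\{2\max_{j\le m}|N(j\delta)|+\sum_{j<m}d_j\le l/2\Big\}
\]
depends only on $W$, and its complement has probability at most $Ke^{-L^2/K}$. On $\Omega_L$, all the variables $\theta_j$ and $\theta_j-N(j\delta)$ lie within $l/2$ of $x^1$. Let $\theta$ stand for either $\theta_k$ or $\theta_{k+1}$.

On $\Omega_L\cap\{|\theta-c_k|>l\}$ we have $\beta_k=\sgn(\theta-c_k)$, so $\theta$ and $O^k$ determine $\beta_k$ there.

Now consider $\Omega_L\cap\{|\theta-c_k|\le l\}$, on which $|x^1-c_k|\le2l$. The point $c_k$ is at distance at least $4l$ from $\pm L/2$ and from each earlier $c_j$. Also $\sgn(c_k-c_j)=\sgn O_j$. Hence, on $\Omega_L\cap\{|x^1-c_k|\le2l\}$, we have $\beta_j=\sgn O_j$ for all $j<k$. On this set the density of $(x^1,O^k)$ given $W$ is
\[
L^{-1}\prod_{j<k}\alpha^{-1/2}\varphi\big((|o_j|-\alpha)/\sqrt\alpha\big),
\]
and the product has integral $(2\Phi(\sqrt\alpha))^k$ over $\R^k$. Moreover, for fixed $(W,O^k)$, the variable $y=\theta_k-N(k\delta)-c_k$ is a translate of $x^1$.

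Therefore, on $\{|\theta-c_k|\le l\}$ and up to an error $Ke^{-L^2/K}$ in total variation, $(O^k,y,N(k\delta),Z_k)$ is governed by a product measure. Its factors are the measure in $O^k$ just described, the measure $dy/L$, and the centered normal laws of variances $\sigma_k^2$ and $1$. Here
\[
\beta_k=\sgn y,\qquad \theta_k-c_k=y+N(k\delta),\qquad \theta_{k+1}-c_k=y+N(k\delta)-d_k\beta_k .
\]
Integrating $y$ over a half-line gives the densities $\Phi(\pm z/\sigma_k)$ for $z=\theta_k-c_k$, and $\Phi((d_k\pm z)/\sigma_k)$ for $z=\theta_{k+1}-c_k$, on $\{\beta_k=\pm1\}$. The density of $O_k$ relative to the law of $\mathsf B_\alpha$ is $e^{\pm o-\alpha/2}$.

Finally, $0\le\Psi(p+s,q)-\Psi(p,q)\le2\sqrt{sq}$. So an error $\epsilon$ in total variation changes $\int\Psi$ by $O(\sqrt\epsilon)$, and all the errors above contribute $o(1/L)$. Homogeneity of $\Psi$ now gives \eqref{loc}. The bound $\Psi\le2\sqrt{pq}$ removes the restriction $|z|\le l$ uniformly in $M$.

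For large $m$, Lemma \ref{gamma} shows that all the limits in \eqref{loc} are positive. The last one is at least
\[
\big(2\Phi(\sqrt\alpha)\big)^{m-1}\sigma(\tau)\gamma\alpha\ge e^{\sqrt m/K}/(Km),
\]
with $K$ independent of $m$ and $M$. This tends to infinity. Choose $m$ and then $L$ large, and use \eqref{tele}.
\end{proof}

The gain in Lemma \ref{gain} is only of order $1/L$. We must therefore run the bisection with an arbitrarily small waste of capacity. We do so by interleaving it with a message in such a way that $Y$ is almost a Brownian motion.

\begin{proof}[Proof of Theorem \ref{beat}]
Let $T>\tau$. Divide each interval $[k\delta,(k+1)\delta)$, and also $[\tau,T]$, into slots of length at most $\mu\le1$. For each slot the message $J$ contains a fair sign and an independent variable $\omega$, uniform on an equally spaced grid of mesh at most $\mu$ in $[-1,1]$. On a slot after time $\tau$, let $h$ be $M$ times the sign.

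Split each slot in $[k\delta,(k+1)\delta)$ into two sets with equal lengths and equal integrals of $g$. This is possible by sliding an interval of half the length across the slot. The sign in $J$ designates one of the two as the \emph{query set}. Let $\tilde\beta$ be the conditional mean of $\beta_k$ given the earlier components of $J$ and the observation before the slot. Put
\[
h=M\beta_k\ \text{ on the query set},\qquad h=M\sgn(\omega-\tilde\beta)\ \text{ on the other set}.
\]
Let $O_k$ be the integral of $M\,dY$ over the query sets in $[k\delta,(k+1)\delta)$. This recursion defines an experiment, and it realizes \eqref{bis}.

\emph{Information.} For $t$ in a slot starting at $s$, the variable $h_t$ is $\mathscr F_s$-measurable. By construction $|\E[h_t|\Y_s]|\le K\mu$, because $\sgn(\omega-\tilde\beta)$ has conditional mean $-\tilde\beta+O(\mu)$. By \eqref{slow}, $\E\hat h_t^2\le K\mu$. Since $|h|=M$, formula \eqref{kzz} gives $I(J,x,W;Y)\ge M^2T/2-K\mu T$.

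The density $d\PP/d\PP^0$ is $\exp\sum_k\beta_kO_k$ times a function of $(J,Y)$. Hence the law of $(x,W)$ given $(J,Y)$ depends only on $O$, and $I(x,W;Y|J)=I(x,W;O)$. It follows that
\begin{equation}\label{info}
I(J;Y)\ge\tfrac12M^2T-K\mu T-I(x,W;O).
\end{equation}

\emph{Entropy.} Outside the query sets, $h$ is a function of $(J,Y)$. Remove its contribution there from $e^{-AT}(\zeta+U)$, and call the remaining vector $\Theta$. Then
\[
\HH(\zeta+U|J,Y)\le T\tr A+\HH(\Theta^1|O)+\sum_{i\ge2}\HH(\Theta^i).
\]
For $i\ge2$, the variable $\Theta^i-x^i$ is independent of $x^i$. If $T$ is so large that $|e^{-AT}U|\le1$, this variable is the sum of a Gaussian variable of bounded variance and a bounded variable. So \eqref{edge} gives $\HH(\Theta^i)\le\log L+K_0/L$, where $K_0>0$ does not depend on $m$, $L$, $T$, $M$ or $\mu$. Fix $m$ and $L$ by Lemma \ref{gain} with $K_1=nK_0$.

For the first coordinate, put $y=\theta_m-N(\tau)$. Then $\Theta^1=y+N'$, where
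\[
N'=N(\tau)-N(T)+(e^{-AT}U)^1 .
\]
Both $N(\tau)$ and $N'$ are independent of $(y,O)$. Let $\rho$ be the conditional density of $\theta_m$ given $O$. As in Lemma \ref{balance}, $|\log\rho(z)|\le K(1+z^2+\E[y^2|O])$. Since $\HH(\Theta^1|O)\le-\E\log\rho(\Theta^1)$, we obtain
\[
\HH(\Theta^1|O)-\HH(\theta_m|O)\le K\int(1+z^2)\,|p_{N'}(z)-p_{N(\tau)}(z)|\,dz=:\epsilon(T),
\]
where $p$ denotes a density. Here $\epsilon(T)$ does not depend on $M$ or $\mu$, and it tends to zero as $T\to\infty$.

Combining these bounds with \eqref{info} and Lemma \ref{gain} gives
\[
\HH(\zeta+U|J,Y)-n\log L-I(J;Y)\le-\frac{K_0}{L}+\epsilon(T)+\frac{M_0^2-M^2}{2}\,T+K\mu T .
\]
Choose $T$ large, then $M<M_0$ close to $M_0$, and then $\mu$ small. The right side becomes negative, so $M$ is stabilizing by Theorem \ref{code}.
\end{proof}

\subsection{Necessary and Sufficient Amplitudes for Small Hidden Noise}

Suppose that $(A,F)$ is controllable. Then the following number is positive:
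\[
r=\min_{v\ne0}\frac{\int_0^\infty|\langle v,e^{-As}F\rangle|\,ds}{\langle\Sigma v,v\rangle^{1/2}} .
\]

\begin{thm}\label{small}
Let Assumption \ref{ass} hold and let $(A,F)$ be controllable. Then
\[
\frac2r\le\liminf_{\eps\to0}\frac{M_c(A,F,\eps G)}{\eps\sqrt{\log(1/\eps)}}\le\limsup_{\eps\to0}\frac{M_c(A,F,\eps G)}{\eps\sqrt{\log(1/\eps)}}<\infty .
\]
If $n=1$, the limit exists and equals $2/r$.
\end{thm}

\begin{proof}
\emph{Lower bound.} Let $v$ attain $r$, with $\langle\Sigma v,v\rangle=1$. Fix $0<c<2$, and put $z=c\sqrt{\log(1/\eps)}$ and $M=\eps z/r$. Choose $\eta>0$ small and then $\Delta$ large, so that $\sigma^2=\int_0^\Delta|G^\top e^{-A^\top s}v|^2ds$ satisfies
\[
c(1+2\eta)<2\sigma,\qquad\frac{\eta}{\sqrt{1-\sigma^2}}>\frac{1+2\eta}{\sigma}.
\]
Put $q=\Phi(-(1+2\eta)z/\sigma)$. For small $\eps$ these two inequalities give
\begin{equation}\label{qq}
q>8\Delta M^2,\qquad 2\Phi\big(-\eta z/\sqrt{1-\sigma^2}\big)\le q/8 .
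\end{equation}

Fix such an $\eps$, and suppose that $M$ is stabilizing. Choose $R$ with $\PP(|X_t|>R)\le1/4$ for all $t$. Choose $T_0$ with $|e^{-A^\top s}v|R\le\eta Mr$ for $s\ge T_0$, and let $T=m\Delta+T_0$. For $k<m$, equation \eqref{xi} gives
\[
\langle v,e^{-A(T-k\Delta)}X_T\rangle=\Theta_k+\eps N_k+\eps N'_k-\int_{k\Delta}^T\langle v,e^{-A(s-k\Delta)}F\rangle h_s\,ds .
\]
Here $\Theta_k$ is $\mathscr F_{k\Delta}\vee\Y_T$-measurable. The variables $N_k$ and $N'_k$ are the integrals of $\langle v,e^{-A(s-k\Delta)}G\,dW_s\rangle$ over $[k\Delta,(k+1)\Delta]$ and $[(k+1)\Delta,T]$. The last term is at most $Mr=\eps z$ in absolute value.

Call $k$ a \emph{kick} if $N_k\sgn\Theta_k>(1+2\eta)z$. Let $E$ be the event that there are at most $qm/2$ kicks. Under $\PP^0$, $W$ is independent of $\Y_T$, so kicks occur independently with probability $q$. Chernoff's bound gives $\PP^0(E)\le e^{-qm/8}$.

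On $\{|X_T|\le R\}$, every kick $k$ satisfies $|N'_k|\ge\eta z$. Under $\PP$, the variable $N'_k$ is centered Gaussian with variance at most $1-\sigma^2$. By \eqref{qq} and Markov's inequality, $\PP(E)\ge1/2$. The relative entropy of $\PP$ with respect to $\PP^0$ on $\mathscr F_T$ is at most $M^2T/2$. Hence
\[
qm/16\le\PP(E)\log\big(1/\PP^0(E)\big)\le M^2T/2+\log2 .
\]
As $m\to\infty$, this contradicts \eqref{qq}.

\emph{Upper bound.} We shall choose $M\ge\eps$, a side $L$, and a functional $w$ of $(x,W)$ with $|w|\le(1-\eta)M$. It will hold the state near a free trajectory, which changes only rarely. More precisely, for $T$ a multiple of some $\Delta$, the vector $\zeta^w$ will be the sum of a vector bounded uniformly in $T$ and a function of variables $s_k\in\Z^n$, $k<T/\Delta$. For small $\eps$ these will satisfy
\begin{equation}\label{slips}
\limsup_{T\to\infty}\frac1T\sum_{k<T/\Delta}\E|s_k|_1\le\eps^{2+\gamma},
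\end{equation}
where $\eta,\Delta,\gamma>0$ do not depend on $\eps$.

This is enough. Comparison with the law proportional to $\eps^{3|s|_1}$ gives $H(s_k)\le3\log(1/\eps)\E|s_k|_1+3n\eps^3$. Thus $\limsup_TT^{-1}\HH(\zeta^w+U)\le o(\eps^2)$. For small $\eps$ this is less than $\eta^2M^2/2$, and Corollary \ref{spare} applies.

For general $n$ take $\Delta=1$ and $\eta=1/2$. By controllability there is $c_0>0$ such that, for $L=c_0M$, every point of $Q$ can be steered to zero in unit time by $\dot y=Ay-Fw$ with $|w|\le M/2$. Start from $y_0=x$, and on $[k,k+1)$ use the signal $w$ that steers $y_k$ to zero. What remains is the noise $\eps\int_k^{k+1}e^{A(k+1-s)}G\,dW_s$. Write it as $Ls_k+y_{k+1}$ with $y_{k+1}\in Q$. Then
\[
\zeta^w=y_T+L\sum_{k<T}e^{A(T-k-1)}s_k,\qquad \E|s_k|_1\le Ke^{-M^2/(K\eps^2)} .
\]
So \eqref{slips} holds when $M$ is a large constant times $\eps\sqrt{\log(1/\eps)}$.

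For $n=1$ write $A=a$. By rescaling the state and $\eps$ we may take $F=G=1$, so that $r=\sqrt{2/a}$. Let $M^2=2ca\eps^2\log(1/\eps)$ with $c>1$, and choose $\eta$ with $c(1-\eta)^2>1$. Put $L=(1-\eta)M/a$ and $\Delta=a^{-1}\log(3/2)$. Take $w=aL\sgn y$, where
\[
dy=a(y-L\sgn y)\,dt+\eps\,dW,\qquad y_0=x .
\]
This equation has a strong solution up to its exit from $(-L,L)$, by Zvonkin (1974). Whenever $y$ reaches $\pm L$, say at a time $t\in[k\Delta,(k+1)\Delta)$, subtract $\pm Le^{a(t-k\Delta)}$ from it. This returns $y$ to $[-L/2,L/2]$. Let $s_k$ be the signed number of these resets in $[k\Delta,(k+1)\Delta)$. Then $\zeta^w=y_T+L\sum_ks_ke^{a(T-k\Delta)}$.

By symmetry and the strong Markov property, the times between resets dominate independent copies of the exit time from the starting point $L/2$. With $\Upsilon=aL^2/\eps^2$, this exit time has mean
\[
\frac{2\Upsilon}{a}\int_{1/2}^1e^{\Upsilon(2s-s^2)}\int_0^se^{-\Upsilon(2t-t^2)}\,dt\,ds\ge\frac{e^\Upsilon}{K\sqrt\Upsilon}\qquad(\Upsilon\ge4).
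\]
Since $e^{-\Upsilon}=\eps^{2c(1-\eta)^2}$, the elementary renewal theorem gives \eqref{slips}. Letting $c\downarrow1$ completes the proof.
\end{proof}

\section{Application: The Critical Correlation}

We now vary the strength with which the observation noise enters the state.

\begin{thm}\label{phase}
Let Assumption \ref{ass} hold and let $F\ne0$. The function $s\mapsto M_c(A,sF,G)$ is nonincreasing on $[0,\infty)$. There is a number $s_c>0$ with
\[
\frac{3\tr A}{32\,|G^{-1}F|\,|G^{-1}AF|}\le s_c^2\le\frac{2\tr A}{\pi\langle\Sigma^{-1}F,F\rangle}
\]
such that $M_c(A,sF,G)^2=2\tr A$ for $0\le s<s_c$, and $M_c(A,sF,G)^2<2\tr A$ for $s>s_c$.
\end{thm}

\begin{proof}
Let $0<s<s'$ and $\lambda=s/s'$. By scaling, $M_c(A,s'F,G)=M_c(A,sF,\lambda G)$. Take a stabilizing sensor for $(A,sF,G)$. Generate a Brownian motion $W'$ from an independent part of the seed, and run the sensor with $\lambda W+\sqrt{1-\lambda^2}\,W'$ in place of $W$. The processes \eqref{xi} of the systems with coefficients $G$ and $\lambda G$ then differ by a function of the seed. By Lemma \ref{track}, the same amplitude is stabilizing for $(A,sF,\lambda G)$. This proves monotonicity on $(0,\infty)$. The remaining assertions follow from Theorem \ref{rigid}, Corollary \ref{spare} and Theorem \ref{beat}.
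\end{proof}

For a scalar plant the results are described by one function of one variable.

\begin{cor}\label{scalar}
Let $n=1$, $A=a>0$, $B\neq0$ and $G\ne0$, and put $f=|F/G|$. Then
\[
a=\kappa(f)\,\frac{M_c^2}{2},
\]
where $\kappa$ is nondecreasing, $1\le\kappa(f)\le1+f^2$, and
\[
\kappa(f)=1\ \text{ if }f^2<\frac3{32},\qquad
\kappa(f)>1\ \text{ if }f^2>\frac1\pi,\qquad
\kappa(f)\sim\frac{f^2}{\log f}\ \text{ as }f\to\infty .
\]
\end{cor}

\begin{proof}
The time change $t'=at$ replaces $(a,M)$ by $(1,M/\sqrt a)$ and preserves $f$. Together with scaling and reflection of the state, this shows that $2a/M_c^2$ depends only on $f$. Since $\Sigma=G^2/(2a)$, the first assertions follow from Theorems \ref{rigid} and \ref{phase}. Theorem \ref{small} with $\eps=1/f$ gives $M_c^2\sim2af^{-2}\log f$.
\end{proof}

The correlation coefficient of the state noise $GW+FV$ and the observation noise $V$ has absolute value $f/\sqrt{1+f^2}$. Its critical value therefore lies between $\sqrt{3/35}>0.29$ and $(1+\pi)^{-1/2}<0.5$.

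\begin{rmk}\label{avg}
The transition comes from the amplitude constraint. For $n=1$ and $F\ne0$, consider the unbounded linear sensor
\[
h=\frac{2aF}{F^2+G^2}(X-\hat X),\qquad d\hat X=(a\hat X+Bu)\,dt+\frac{F^2+G^2}{F}\,dY .
\]
The error $e=X-\hat X$ solves $de=-ae\,dt+G\,dW-(G^2/F)\,dV$. It is tight, and the stationary power is $\E h^2=2a/(1+f^2)$. Under an average power constraint, every nonzero correlation thus improves on the value $2a$. Corollary \ref{scalar} shows that a bounded sensor obtains none of this gain when $f^2<3/32$, and loses a factor asymptotic to $\log f$ when $f$ is large.
\end{rmk}

\begin{rmk}\label{mom}
Tightness cannot be replaced by a quadratic cost in Corollary \ref{scalar}. For $n=1$, the variable $e^{-aT}X_T$ is the sum of $\int_0^Te^{-as}G\,dW_s$, a term bounded by $|F|M/a$, and a $\Y_T$-measurable term. So there is $c>0$ with $\PP^0(|X_T|\ge e^{aT})\ge2c$ for $T\ge1$. By Chebyshev's inequality, $d\PP/d\PP^0\ge e^{-M^2T/2-K\sqrt T}$ outside an event of $\PP^0$-probability at most $c$. Hence every sensor of amplitude $M$ and every control satisfy
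\[
\E|X_T|^p\ge c\,e^{(pa-M^2/2)T-K\sqrt T},\qquad p>0,\ T\ge1 .
\]
A scalar plant that is stabilized with $a>M^2/2$ therefore has an unbounded first moment.
\end{rmk}

\end{document}
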